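# A SIMPLE PROOF OF A GAMMA MINIMAX THEOREM FOR THE NONPARAMETRIC MEAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wilczyński (2003) found a gamma minimax estimator of the mean of a bounded random vector under weighted squared error loss, for priors whose two relevant moments lie in a given convex set. His proof uses a minimax theorem and the posterior theory of the Dirichlet process. We give a short proof which uses neither. The lower bound comes from a distribution on finitely many randomly drawn points and needs only the mean of a finite-dimensional Dirichlet density.

2020 *Mathematics Subject Classification*: 62C20, 62G05.
*Key words and phrases*: gamma minimax estimation, nonparametric mean, Dirichlet distribution.

**1. Introduction.** Suppose that we observe a sample $\boldsymbol Y^n=(Y_1,\dots,Y_n)$ of independent copies of a random element $Y$, whose distribution $P$ on an arbitrary measurable space $(\mathcal Y,\mathcal B)$ is unknown. Given a bounded measurable function $\boldsymbol z:\mathcal Y\to\mathbb R^k$, put

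$$\boldsymbol Z=\boldsymbol z(Y),\qquad \boldsymbol p=E_P\boldsymbol Z,\qquad \boldsymbol X^n=\sum_{l=1}^n\boldsymbol z(Y_l).$$

Fix a symmetric nonnegative definite $k\times k$ matrix $\boldsymbol C$ and write $|\boldsymbol x|^2=\boldsymbol x^T\boldsymbol C\boldsymbol x$. An estimator $\boldsymbol d$ of $\boldsymbol p$ is a measurable function of the sample, and its risk is

$$R(\boldsymbol d,P)=E_P|\boldsymbol d(\boldsymbol Y^n)-\boldsymbol p|^2. \tag{1}$$

A *prior* $\pi$ is a probability measure on the set of all distributions $P$, equipped with the $\sigma$-field generated by the maps $P\mapsto P(A)$, $A\in\mathcal B$. It determines the Bayes risk $r(\boldsymbol d,\pi)=E_\pi R(\boldsymbol d,P)$ and the moments

$$\boldsymbol\nu_1(\pi)=E_\pi E_P\boldsymbol Z,\qquad \nu_2(\pi)=E_\pi E_P|\boldsymbol Z|^2.$$

For a convex set $\mathcal G\subset\mathbb R^{k+1}$ let

$$\Gamma=\{\pi:(\boldsymbol\nu_1(\pi),\nu_2(\pi))\in\mathcal G\}, \tag{2}$$

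and assume that $\Gamma$ is nonempty. An estimator is *$\Gamma$-minimax* if it minimizes $\sup_{\pi\in\Gamma}r(\boldsymbol d,\pi)$ over all estimators. Wilczyński (2003) proved that the minimum is attained by one of the affine rules

$$\boldsymbol d^{\boldsymbol b}(\boldsymbol Y^n)=\frac{\boldsymbol X^n+\sqrt n\,\boldsymbol b}{n+\sqrt n},\qquad \boldsymbol b\in\mathbb R^k,$$

and he identified both $\boldsymbol b$ and the minimum. The aim of this note is a simpler proof of that theorem, with no additional assumptions.

Rules of this form go back to Hodges and Lehmann (1950), who treated a binomial probability and the mean of a distribution on $[0,1]$. The multinomial problem was studied by Steinhaus (1957) and Trybuła (1958), and its $\Gamma$-minimax version by Chen *et al.* (1988). Minimax estimators of a nonparametric mean vector were obtained by Dykstra (1990) and Wilczyński (1992).

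The only proof of the $\Gamma$-minimax theorem known to us is the original one, which has three parts. Nikaido's minimax theorem is applied to the affine rules, a perturbation argument bounds the risk of the proposed rule, and Dirichlet process priors give the matching lower bound. The last part takes from Ferguson (1973) the existence of the process, the expectations of its integrals, and the Bayes rule derived from its posterior distribution.

We omit the first part and keep the second, which is Wilczyński's idea, in a shorter form. The third part is replaced by the following argument. Draw $m$ points independently from the mean measure of a prior in $\Gamma$, and give them symmetric Dirichlet weights. Because the points are random, the new prior satisfies the moment constraint exactly. If the points and the labels of the observations are then disclosed to the statistician, what remains is the textbook multinomial calculation.

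Priors of this kind are well known as approximations to the Dirichlet process (see Kingman (1975) and Ishwaran and Zarepour (2002)), and disclosing extra information is a standard way to bound a Bayes risk from below. Our contribution is to combine the two here. No approximation theorem is needed, since the bound is explicit for every $m$.

**2. Gamma minimax estimate.** For a prior $\pi$ define its *mean measure* by $Q_\pi(A)=E_\pi P(A)$, $A\in\mathcal B$. Then $E_{Q_\pi}f=E_\pi E_Pf$ for every measurable $f$ which is bounded or nonnegative. In particular, membership of $\pi$ in $\Gamma$ depends only on $Q_\pi$. Put

$$v(\pi)=\nu_2(\pi)-|\boldsymbol\nu_1(\pi)|^2=E_{Q_\pi}|\boldsymbol Z-\boldsymbol\nu_1(\pi)|^2,\qquad V=\sup_{\pi\in\Gamma}v(\pi).$$

Choose any sequence $(\pi_j)$ in $\Gamma$ with $v(\pi_j)\to V$, and let $\boldsymbol p_\Gamma$ be any cluster point of the bounded sequence $(\boldsymbol\nu_1(\pi_j))$.

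THEOREM 1 (Wilczyński (2003)). *Let $\boldsymbol z$ be bounded, let $\mathcal G$ be convex, and let the class* (2) *be nonempty. Then, for the risk* (1), *the estimator*

$$\boldsymbol d_\Gamma(\boldsymbol Y^n)=\frac{\boldsymbol X^n+\sqrt n\,\boldsymbol p_\Gamma}{n+\sqrt n} \tag{3}$$

*is $\Gamma$-minimax, and*

$$\sup_{\pi\in\Gamma}r(\boldsymbol d_\Gamma,\pi)=\frac{V}{(\sqrt n+1)^2}. \tag{4}$$

We use one classical formula. For $a_1,\dots,a_m>0$, the Dirichlet distribution $D(a_1,\dots,a_m)$ has density proportional to $\prod_i w_i^{a_i-1}$ on the simplex $\{w_i>0,\ \sum_i w_i=1\}$. A vector $W$ with this distribution satisfies

$$EW_i=\frac{a_i}{a_1+\dots+a_m}. \tag{5}$$

Indeed, the integral of the product is $\prod_i(a_i-1)!\big/(\sum_i a_i-1)!$, where $x!=\int_0^\infty t^xe^{-t}\,dt$. Increasing $a_i$ by one multiplies this integral by the right side of (5).

*Proof of Theorem 1.* The vector $\boldsymbol X^n-n\boldsymbol p$ is a sum of $n$ independent centred terms, so for all $\boldsymbol b$ and $P$,

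$$R(\boldsymbol d^{\boldsymbol b},P)=\frac{nE_P|\boldsymbol Z-\boldsymbol p|^2+n|\boldsymbol p-\boldsymbol b|^2}{(n+\sqrt n)^2}=\frac{E_P|\boldsymbol Z-\boldsymbol b|^2}{(\sqrt n+1)^2}. \tag{6}$$

We derive both bounds from this identity.

*Upper bound.* By (6), $r(\boldsymbol d_\Gamma,\pi)=s(\pi)/(\sqrt n+1)^2$, where

$$s(\pi)=E_\pi E_P|\boldsymbol Z-\boldsymbol p_\Gamma|^2=v(\pi)+|\boldsymbol\nu_1(\pi)-\boldsymbol p_\Gamma|^2 .$$

Pass to a subsequence along which $\boldsymbol\nu_1(\pi_j)\to\boldsymbol p_\Gamma$, and hence $s(\pi_j)\to V$. For $\pi\in\Gamma$ and $0<t<1$, the prior $t\pi+(1-t)\pi_j$ lies in $\Gamma$. Since $s$ and $\boldsymbol\nu_1$ are affine in the prior,

$$t\,s(\pi)+(1-t)s(\pi_j)\le V+|t\boldsymbol\nu_1(\pi)+(1-t)\boldsymbol\nu_1(\pi_j)-\boldsymbol p_\Gamma|^2 .$$

Let $j\to\infty$, subtract $(1-t)V$ and divide by $t$. This gives $s(\pi)\le V+t|\boldsymbol\nu_1(\pi)-\boldsymbol p_\Gamma|^2$. Letting $t\to0$, we obtain

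$$r(\boldsymbol d_\Gamma,\pi)\le\frac{V}{(\sqrt n+1)^2},\qquad \pi\in\Gamma. \tag{7}$$

*Lower bound.* Fix $\pi\in\Gamma$ and an integer $m\ge2$. Let $\xi=(\xi_1,\dots,\xi_m)$ be an i.i.d. sample from $Q_\pi$, and let $W\sim D(\sqrt n/m,\dots,\sqrt n/m)$ be independent of $\xi$. Denote by $\pi^*$ the law of the random distribution

$$P=\sum_{i=1}^m W_i\delta_{\xi_i},\qquad\text{for which}\qquad \boldsymbol p=\sum_{i=1}^m W_i\boldsymbol z(\xi_i).$$

As $EP(A)=\sum_i (EW_i)\,Q_\pi(A)=Q_\pi(A)$, the priors $\pi^*$ and $\pi$ have the same mean measure. Thus $\pi^*\in\Gamma$.

To generate a sample from $P$, take labels $I=(I_1,\dots,I_n)$ which, given $(\xi,W)$, are independent and equal to $i$ with probability $W_i$, and put $Y_l=\xi_{I_l}$. Let $N_i$ be the number of labels equal to $i$. The likelihood of the labels is $\prod_iW_i^{N_i}$, so given $(\xi,I)$ the vector $W$ is Dirichlet with parameters $N_i+\sqrt n/m$. By (5),

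$$E(\boldsymbol p\mid\xi,I)=\sum_{i=1}^m\frac{N_i+\sqrt n/m}{n+\sqrt n}\,\boldsymbol z(\xi_i)=\boldsymbol d^{\bar{\boldsymbol z}}(\boldsymbol Y^n),\qquad\text{where}\quad \bar{\boldsymbol z}=\frac1m\sum_{i=1}^m\boldsymbol z(\xi_i).$$

Every estimator $\boldsymbol d(\boldsymbol Y^n)$ is a function of $(\xi,I)$, and among such functions the conditional mean has the least expected quadratic loss. Hence

$$r(\boldsymbol d,\pi^*)\ge E|\boldsymbol d^{\bar{\boldsymbol z}}(\boldsymbol Y^n)-\boldsymbol p|^2=\frac{E\sum_iW_i|\boldsymbol z(\xi_i)-\bar{\boldsymbol z}|^2}{(\sqrt n+1)^2}=\Bigl(1-\frac1m\Bigr)\frac{v(\pi)}{(\sqrt n+1)^2}. \tag{8}$$

The first equality is (6), applied conditionally on $(\xi,W)$, which fixes both $P$ and $\bar{\boldsymbol z}$. The second follows from the independence of $W$ and $\xi$ and the sample variance identity $E|\boldsymbol z(\xi_i)-\bar{\boldsymbol z}|^2=(1-1/m)v(\pi)$.

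Since $m$ and $\pi\in\Gamma$ were arbitrary, (8) shows that $\sup_{\pi\in\Gamma}r(\boldsymbol d,\pi)\ge V/(\sqrt n+1)^2$ for every estimator $\boldsymbol d$. Together with (7), this proves the theorem. ∎

**3. Generalization.** The same argument works when boundedness is replaced by a condition on variances, and (2) by a convex restriction on the mean measure.

Let $\boldsymbol z$ be measurable, put $\boldsymbol Z^*=\boldsymbol C^{1/2}\boldsymbol Z$, and let $\|\cdot\|$ be the Euclidean norm. Let $\mathcal Q$ be a nonempty convex set of distributions on $(\mathcal Y,\mathcal B)$ such that $E_Q\|\boldsymbol Z^*\|^2<\infty$ for each $Q\in\mathcal Q$, and set

$$\Gamma=\{\pi:Q_\pi\in\mathcal Q\}. \tag{9}$$

We write the loss as $\|\boldsymbol C^{1/2}\boldsymbol d-E_P\boldsymbol Z^*\|^2$. It agrees with the loss in (1) whenever $E_P\boldsymbol Z$ exists, and it is defined almost surely under every $\pi\in\Gamma$. For such $\pi$ put

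$$\boldsymbol\nu_1^*(\pi)=E_{Q_\pi}\boldsymbol Z^*,\qquad v(\pi)=E_{Q_\pi}\|\boldsymbol Z^*-\boldsymbol\nu_1^*(\pi)\|^2 .$$

THEOREM 2. *Let $\Gamma$ be given by* (9), *with $\mathcal Q$ as above, and suppose that $V=\sup_{\pi\in\Gamma}v(\pi)$ is finite. If $\pi_j\in\Gamma$ and $v(\pi_j)\to V$, then $\boldsymbol\nu_1^*(\pi_j)\to\boldsymbol C^{1/2}\boldsymbol p_\Gamma$ for some $\boldsymbol p_\Gamma\in\mathbb R^k$. For every such $\boldsymbol p_\Gamma$, the estimator* (3) *is $\Gamma$-minimax and* (4) *holds.*

*Proof.* Since $\Gamma$ is convex,

$$V\ge v\Bigl(\frac{\pi_i+\pi_j}2\Bigr)=\frac{v(\pi_i)+v(\pi_j)}2+\frac14\|\boldsymbol\nu_1^*(\pi_i)-\boldsymbol\nu_1^*(\pi_j)\|^2 .$$

Thus $(\boldsymbol\nu_1^*(\pi_j))$ is a Cauchy sequence in the range of $\boldsymbol C^{1/2}$, which proves the first assertion.

Now repeat the proof of Theorem 1 with $\boldsymbol z$, $\boldsymbol d$ and $\boldsymbol p_\Gamma$ multiplied by $\boldsymbol C^{1/2}$, and with $\|\cdot\|$ in place of $|\cdot|$. Boundedness was used there only to provide a cluster point and to make $V$ and the second moments finite, and all of this holds here. The only properties of $\Gamma$ used were that it is convex and that membership depends only on the mean measure. The class (9) has both. ∎

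If $\boldsymbol C^{1/2}\boldsymbol z$ is bounded, the finiteness assumptions hold automatically. With the moments in (2) read as integrals with respect to $Q_\pi$, we therefore also recover Theorem 2 of Wilczyński (2003).

**4. Example.** We close with a restriction placed on the whole mean measure.

EXAMPLE. Let $\mathcal Y=[0,1]$, $k=1$, $z(y)=y$ and $C=1$. Fix a distribution $Q_0$ with mean $\mu$ and a number $0<\varepsilon\le1$. Let $\mathcal Q$ consist of all mixtures $Q=(1-\varepsilon)Q_0+\varepsilon H$, where $H$ is any distribution on $[0,1]$. The mean $u$ of $Q$ ranges over the interval $J=[(1-\varepsilon)\mu,\,(1-\varepsilon)\mu+\varepsilon]$, and the variance of $Q$ is

$$u(1-u)-E_Q[Y(1-Y)]\le u(1-u)-(1-\varepsilon)E_{Q_0}[Y(1-Y)].$$

For each $u\in J$, equality is attained by some $H$ concentrated on $\{0,1\}$. Hence $p_\Gamma$ is the point of $J$ nearest to $1/2$. By Theorem 2, the estimator (3) is $\Gamma$-minimax, with maximal Bayes risk

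$$\frac{p_\Gamma(1-p_\Gamma)-(1-\varepsilon)E_{Q_0}[Y(1-Y)]}{(\sqrt n+1)^2}.$$

For $\varepsilon=1$ this is the minimax estimator of Hodges and Lehmann (1950).
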